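# Active Parameter Estimation in Bayesian Networks: The Optimal Risk and the Number of Queries Needed to Reach It

Claude

*Autonomous unpublished manuscript*

## Abstract

An *active learner* for a Bayesian network may request samples conditioned on chosen values of some variables. Tong and Koller gave such a learner and showed that it is consistent for networks that are not deterministic. We strengthen consistency to a finite-sample guarantee with the optimal constant. We assume finite domains, a known structure, and the option of requesting an unconditioned sample. Zero probabilities are allowed. After a burn-in, our learner has expected KL-divergence at most $(1+O(\varepsilon))V/(2N)$ from $N$ queries, where $V$ is the value of the best Fisher-information design for the true network. No adaptive learner improves this constant in the local minimax sense. Let $\mu$ be the smallest positive probability of a joint value of a node and its parents. For a fixed graph and fixed $\varepsilon$, the burn-in is $O(\mu^{-2})$, and it is $O(\mu^{-1}\log\mu^{-1})$ if the graph has no v-structure. We give graphs showing that neither exponent can be lowered. Finally, on a three-node chain, every learner that uses the Tong–Koller update rule is worse than optimal by an unbounded factor.

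## 1 Introduction

When instances are expensive, it can pay to ask for instances of a particular kind. A medical study, for example, can recruit patients who show a rare combination of symptoms. Tong and Koller [13] formalized such *selective queries* for parameter estimation in Bayesian networks (BNs). They proposed a greedy querying rule, and their Theorem 4.3 states that it is consistent when the true distribution is not deterministic. That theorem gives no rate, and it does not compare the rule with other learners.

The theory of optimal design suggests what the best rate should be: the KL risk after $N$ queries should approach $V/(2N)$, where $V$ is an optimized ratio of Fisher information matrices. Li and Zhao [11] prove asymptotic optimality of this kind for greedy rules in regular parametric models whose true parameter is interior to a compact set. Chaudhuri, Kakade, Netrapalli and Sanghavi [3] prove a finite-sample bound for a two-stage method. In addition to regularity conditions, they require the Hessian of the log-likelihood to be independent of the observed outcome. This holds in linear exponential families, whereas a BN is in general a curved family [6]. Related questions have been studied for unstructured distributions under conditional queries [9], for the critical sample size of passive estimators [12], and for the time needed to reach instance-optimal regret [15].

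In this paper, we ask how many queries it takes before the risk $V/(2N)$ can be achieved. Throughout, the structure is known and unconditioned samples are among the permitted queries. We give a new learner that reaches this risk after an explicit burn-in, for every graph and every set of further queries. Its burn-in does not depend on the number of queries available or on their probabilities. It depends on the true network only through $\mu$, the smallest positive probability of a joint value of a node and its parents. The learner need not know $\mu$ or the location of the zeros. It also has a risk bound that holds uniformly over all networks on the graph.

One might expect the burn-in to end once every table entry has been seen many times, at about $1/\mu$ queries. We show that this is so for graphs without v-structures. In general it is not: order $1/\mu^2$ queries always suffice, and on some five-node graphs they are necessary. On those graphs $V$ is bounded by a constant, yet until that point every learner has worst-case risk of the same order as random sampling.

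## 2 Learning Bayesian Networks

Let $\mathcal G$ be a directed acyclic graph over $X_1,\dots,X_n$, listed in topological order. The variable $X_i$ has $r_i\ge2$ values and parents $\mathbf U_i$. A *network* is a distribution $P(\mathbf x)=\prod_i\theta_{x_i|\mathbf u_i}$. We call a pair $(i,\mathbf u)$ a *row* and a triple $(i,\mathbf u,x)$ a *cell*. We write $\theta_{i|\mathbf u}$ for the distribution in a row, and $D$ for the total number of cells. The graph is *perfect* if it has no v-structure, that is, if the parents of each node are pairwise adjacent. Chains and rooted trees are perfect.

A row or cell is *live* if the corresponding event has positive probability. The support of $P$ consists of the instances all of whose cells are live. Let
$$\mu=\min\{P(X_i=x,\mathbf U_i=\mathbf u):(i,\mathbf u,x)\text{ is live}\},$$
and let $d$ be the number of live cells minus the number of live rows. We exclude point masses, so that $d\ge1$. Our loss is the KL-divergence, which for two networks decomposes as
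$$KL(P\|P')=\sum_{i,\mathbf u}P(\mathbf u)\,KL(\theta_{i|\mathbf u}\|\theta'_{i|\mathbf u}).\tag{1}$$
The letter $C$ denotes an absolute constant whose value may change between occurrences.

All functions below are defined on the support. We write $\operatorname{osc}f=\max f-\min f$ and $\|f\|_P^2=\operatorname{Var}_Pf$. The *score space* $T_P$ consists of the sums
$$f=\sum_i f_i(X_i,\mathbf U_i)\qquad\text{with}\qquad E_P[f_i\mid\mathbf U_i]=0.$$
The summands are the martingale differences $f_i=E_P[f|X_{\le i}]-E_P[f|X_{<i}]$. Hence they are unique and orthogonal, $T_P$ has dimension $d$, and the oscillation of $f_i$ within a row is at most $\operatorname{osc}f$. By the definition of $\mu$ and Cauchy–Schwarz,
$$\|f_i\|_\infty\le\|f_i\|_P/\sqrt\mu,\qquad\sum_i\|f_i\|_\infty\le\sqrt{n/\mu}\,\|f\|_P.\tag{2}$$

For any distribution $P$ and function $f$, let $P^f$ be the *tilted* distribution proportional to $Pe^f$. The next two lemmas are standard. The first is the property behind self-concordant analysis [1, 12], and the second expresses the decomposability of perfect graphs [10].

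**Lemma 2.1** *If $\operatorname{osc}f\le\eta$, then conditioned on any event, probabilities and variances under $P^f$ are within a factor $e^{\eta}$ of those under $P$. If also $\operatorname{osc}g\le\eta$, then $KL(P^f\|P^g)$ is within a factor $e^\eta$ of $\frac12\|f-g\|_P^2$.*

*Proof.* The claim for probabilities is immediate, and the claim for variances follows from $\operatorname{Var}Y=\min_cE(Y-c)^2$. Taylor's formula for the log-normalizer gives
$$KL(P^f\|P^g)=\int_0^1(1-s)\operatorname{Var}_{P^{(1-s)f+sg}}(f-g)\,ds.\qquad\square$$

**Lemma 2.2** *Let $\mathcal G$ be perfect, let $P$ be a network, and let $g=\sum_ig_i(X_i,\mathbf U_i)$ with arbitrary $g_i$. Then $g-E_Pg\in T_P$, and $P^g$ is a network on $\mathcal G$.*

*Proof.* If $X_j$ is the last parent of $X_i$, then $\mathbf U_i\subseteq\{X_j\}\cup\mathbf U_j$. For $i=n,\dots,1$, subtract $E_P[g_i|\mathbf U_i]$ from $g_i$ and add it to $g_j$, or to a constant if $X_i$ is a root. This proves the first claim. For the second, normalize the factors $\theta_{x_i|\mathbf u_i}e^{g_i}$ in the same order, absorbing each normalizer into factor $j$. $\square$

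For $f\in T_P$ we define a network $P[f]$ as follows. If $\mathcal G$ is perfect, $P[f]=P^f$. Otherwise, $P[f]$ is obtained by tilting each live row $\theta_{i|\mathbf u}$ by $f_i(\cdot,\mathbf u)$.

## 3 Active Learning

A *query* $q$ is an event, and its answer is a fresh sample from $P(\cdot\mid q)$. A query of probability zero returns nothing. The learner has a finite set $\mathcal Q$ of candidate queries. We assume that $\mathcal Q$ includes the *empty query* $\emptyset$, which imposes no condition. In the model of [13], the queries are the assignments to subsets of the *controllable* variables. Our general results allow arbitrary events, and all our examples lie in the model of [13].

A *learner* makes $N$ queries, possibly adaptively and at random, and outputs a distribution $P^{\rm out}$. Its *risk* at $P$ is $E\,KL(P\|P^{\rm out})$.

A *design* $w$ is a probability vector on the queries of positive probability. Put
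$$\|f\|_{P,w}^2=\sum_qw_q\operatorname{Var}_P(f\mid q).$$
Let $I_\emptyset$ and $I_w$ be the matrices of $\|\cdot\|_P^2$ and $\|\cdot\|^2_{P,w}$ in a basis of $T_P$. These are the Fisher information matrices of random sampling and of the design. Define
$$V(P,w)=\operatorname{tr}(I_\emptyset I_w^{-1}),\qquad V(P)=\inf_wV(P,w),$$
with $V(P,w)=\infty$ when $I_w$ is singular. This is the classical trace criterion, in the form used in [3]. We have
$$\mu\le V(P)\le d.\tag{3}$$
The upper bound is the value of random sampling. For the lower bound, take a nonzero $f\in T_P$ with a single summand. By (2), $\|f\|_{P,w}^2\le\|f\|_P^2/\mu$, so $I_\emptyset I_w^{-1}$ has an eigenvalue of at least $\mu$.

A learner has to compute its design from an estimate of $P$, so we need to know how stable $V$ is. The score space of a perfect graph depends on the parameters only through additive constants. For other graphs it can rotate as the parameters change.

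Let $P,P'$ be networks with the same support. Define $J:T_P\to T_{P'}$ by $Jf=f-E_{P'}f$ if $\mathcal G$ is perfect, which is valid by Lemma 2.2. Otherwise put $Jf=\sum_i(f_i-E_{P'}[f_i|\mathbf U_i])$.

**Lemma 3.1** *Suppose that $|\ln(P'/P)|\le\eta$ on the support and $|\theta'/\theta-1|\le a$ on live cells. Put $\kappa=0$ if $\mathcal G$ is perfect, and $\kappa=a\sqrt{n/\mu}$ otherwise. Then, up to an additive constant, $|Jf-f|\le\kappa\|f\|_P$. Moreover, for $0<\varepsilon<1$,*
$$\min_{w:\,w_\emptyset\ge\varepsilon}V(P',w)\le\frac{e^{3\eta}(1+\kappa/\sqrt\varepsilon)^2}{1-\varepsilon}\,V(P).$$

*Proof.* The first claim is trivial for perfect graphs. Otherwise,
$$|E_{P'}[f_i|\mathbf u]|=\Big|\sum_x(\theta'_{x|\mathbf u}-\theta_{x|\mathbf u})f_i(x,\mathbf u)\Big|\le a\|f_i\|_\infty,$$
and we apply (2).

Variances and expected conditional variances are minima of expected squares. Therefore $\|Jf\|_{P'}^2$ is within a factor $e^\eta$ of $\|f\|_P^2$ in both cases. In particular, $J$ is a linear bijection. If $w_\emptyset\ge\varepsilon$, Lemma 2.1 gives
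$$\|f\|_{P,w}\le\|Jf\|_{P,w}+\kappa\|f\|_P\le e^\eta(1+\kappa/\sqrt\varepsilon)\|Jf\|_{P',w}.$$
The two comparisons yield $V(P',w)\le e^{3\eta}(1+\kappa/\sqrt\varepsilon)^2V(P,w)$. Finally, mixing weight $\varepsilon$ of the empty query into any design multiplies its value by at most $1/(1-\varepsilon)$. $\square$

## 4 Active Learning Algorithm

The algorithm follows the two-stage plan of [3]: it takes a pilot sample and then samples from an estimated optimal design. The estimator replaces maximum likelihood, which need not be a convex problem here, by a convex fit in the score space of the pilot estimate. The fit is followed by a Newton step, as in classical one-step estimation. Every variable in every answer is used, including the ancestors of the queried nodes.

Given $N\ge4$ and $0<\varepsilon\le\frac12$, set
$$N_0=\lceil\varepsilon N\rceil,\quad M=N-N_0,\quad\gamma=\varepsilon/\sqrt D,\quad L=\ln(DN),\quad\tau=(DN)^{-3}.$$

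**Step 1 (pilot).** Ask the empty query $N_0$ times. Let $N_{i,\mathbf u}$ be the row counts and $\hat\theta$ the empirical conditional frequencies, set to zero on unvisited rows. Put $\hat P(\mathbf x)=\prod_i\hat\theta_{x_i|\mathbf u_i}$. If $\hat P$ does not sum to one, or is a point mass, set $\tilde\theta=\hat\theta$ and go to Step 4. Otherwise $\hat P$ is a network whose live cells are the visited cells, and its support is contained in that of $P$.

**Step 2 (queries).** Choose $w$ to minimize $V(\hat P,w)$ subject to $w_\emptyset\ge\varepsilon$. Draw $q_1,\dots,q_M$ independently from $w$ and obtain answers $\mathbf x_1,\dots,\mathbf x_M$. If an answer lies outside the support of $\hat P$, set $\tilde\theta=\hat\theta$ and go to Step 4.

**Step 3 (fit).** Let $\phi$ be a basis of $T_{\hat P}$ that is orthonormal for $\|\cdot\|_{\hat P,w}$. We identify members of $T_{\hat P}$ with their coordinate vectors, so this norm becomes the Euclidean norm $|\cdot|$. Define
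$$Z=\frac1M\sum_{t=1}^M\big(\phi(\mathbf x_t)-E_{\hat P}[\phi|q_t]\big),\qquad\Lambda(f)=\sum_qw_q\big(\ln E_{\hat P}[e^f|q]-E_{\hat P}[f|q]\big).$$
Let $\hat f$ minimize the convex function $\Lambda(f)-Z\cdot f$ over the compact convex set $\mathcal K=\{f\in T_{\hat P}:\operatorname{osc}f\le\gamma\}$. Put
$$f'=\hat f+Z-\nabla\Lambda(\hat f).$$
Let $\tilde f$ be the point of $\mathcal K$ nearest to $f'$ in the norm $\|\cdot\|_{\hat P}$. Let $\tilde\theta$ be the parameters of $\tilde P=\hat P[\tilde f]$.

**Step 4 (safeguard).** For each visited row, let $\mathcal B_{i,\mathbf u}$ be the closed convex set of distributions $\lambda$ on its visited cells such that
$$KL(\hat\theta_{i|\mathbf u}\|\lambda)\le8r_iL/N_{i,\mathbf u}.$$
Let $\lambda_{i,\mathbf u}$ minimize $KL(\lambda\|\tilde\theta_{i|\mathbf u})$ over this set. For unvisited rows, let $\lambda_{i,\mathbf u}$ be uniform. Output the network with rows $\theta^{\rm out}_{i|\mathbf u}=(1-\tau)\lambda_{i,\mathbf u}+\tau/r_i$.

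Fix a sufficiently large absolute constant $C_0$. We say that $N$ is *past the burn-in* for $(P,\varepsilon)$ if
$$N\ge\frac{C_0\,n^2D\ln(DN)}{\varepsilon^3\mu}\tag{4}$$
and, when $\mathcal G$ is not perfect, also
$$N\ge\frac{n^2D}{\varepsilon^4\mu^2}.\tag{5}$$

**Theorem 4.1** *Let $\mathcal Q$ contain the empty query, and let $P$ be any network on $\mathcal G$ other than a point mass.*

*(a) For every $N\ge4$, the risk of the algorithm is at most $CD\ln^2(DN)/(\varepsilon N)$.*

*(b) If $N$ is past the burn-in for $(P,\varepsilon)$, then*
$$E\,KL(P\|P^{\rm out})\le(1+C\varepsilon)\frac{V(P)}{2N}.$$

Part (a) gives consistency without any positivity assumption. If the algorithm is run with fixed $\varepsilon$ and budgets $4,8,16,\dots$, the risks are summable, so the estimate of every live row converges almost surely. With $\varepsilon=N^{-1/5}$, the risk tends to zero uniformly in $P$, and for each $P$ it is at most $(1+O(N^{-1/5}))V(P)/(2N)$.

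*Proof of (a).* Write $\operatorname{Hel}(a,b)=\sum_x(\sqrt{a_x}-\sqrt{b_x})^2$. We use the inequalities
$$\operatorname{Hel}(a,b)\le KL(a\|b)\le\Big(2+\ln\max_x\frac{a_x}{b_x}\Big)\operatorname{Hel}(a,b),$$
the second of which is from [2].

Fix a live row, drop its subscripts, and condition on its count being $k\ge1$. Its cell counts are then multinomial, so
$$E\operatorname{Hel}(\theta,\hat\theta)\le E\sum_{x:\theta_x>0}(\hat\theta_x-\theta_x)^2/\theta_x\le r_i/k.$$
By construction, $\operatorname{Hel}(\hat\theta,\lambda)\le8r_iL/k$ and $\operatorname{Hel}(\lambda,\theta^{\rm out})\le2\tau$. Also $\ln(\theta_x/\theta_x^{\rm out})\le4L$. The triangle inequality for $\sqrt{\operatorname{Hel}}$ now bounds the expected KL-divergence of the row by
$$CL\Big(\frac{r_iL}{k+1}+\tau\Big).$$
This bound holds for $k=0$ as well. Since $N_{i,\mathbf u}$ is binomial, $P(\mathbf u)E[1/(N_{i,\mathbf u}+1)]\le1/N_0$. Summing in (1) proves (a). $\square$

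*Proof of (b).* We first control the pilot, then the fit, and then the safeguard.

*The pilot.* Let $\delta$ be the largest relative error of the empirical estimate of $P(X_i=x,\mathbf U_i=\mathbf u)$ over live cells. The Chernoff bound gives
$$\Pr(\delta\ge t)\le2De^{-N_0\mu t^2/3}\qquad(0<t\le1).\tag{6}$$
Let $\mathcal E$ be the event that $\delta\le\gamma/(9n)$ and that $\theta_{i|\mathbf u}\in\mathcal B_{i,\mathbf u}$ for every live row. For $k$ samples on $r$ values, the method of types [4] gives $\Pr(KL(\hat\theta\|\theta)>t)\le(k+1)^re^{-kt}$. Together with (4) and (6), this yields
$$\Pr(\mathcal E^c)\le3D(DN)^{-7}.\tag{7}$$

Condition on a pilot in $\mathcal E$. Then $\hat P$ and $P$ have the same support, so no step is skipped. Row frequencies also have relative error at most $\delta$. Hence $|\hat\theta/\theta-1|\le4\delta$, and the functions $h_i=\ln(\theta_{x_i|\mathbf u_i}/\hat\theta_{x_i|\mathbf u_i})$ satisfy $|h_i|\le3\delta$. Their sum $h$ satisfies $P=\hat P^h$ and $|h|\le\gamma/3$.

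Write $\hat V=V(\hat P,w)$. Lemma 3.1 gives
$$\hat V\le(1+C\varepsilon)(1+\kappa/\sqrt\varepsilon)^2V(P),\tag{8}$$
where $\kappa=0$ for perfect graphs and $\kappa=4\delta\sqrt{n/\mu}$ otherwise.

*The target of the fit.* If $\mathcal G$ is perfect, let $f^*=h-E_{\hat P}h$. Otherwise, let $f^*=\sum_i(h_i-E_{\hat P}[h_i|\mathbf U_i])$. In both cases $f^*\in T_{\hat P}$ and $P=\hat P[f^*]$. Put $\nu=\|h-f^*\|_{\hat P,w}$, which is zero in the perfect case.

In the other case, we use $E_{\hat P}[e^{h_i}|\mathbf U_i]=1$. Hoeffding's lemma and Jensen's inequality give
$$-(6\delta)^2/8\le E_{\hat P}[h_i|\mathbf U_i]\le0,$$
so $\nu\le5n\delta^2$. In both cases $\operatorname{osc}f^*\le9n\delta\le\gamma$, and therefore $f^*\in\mathcal K$.

*The error of the fit.* For any function $f$ on the support, let
$$\Phi(f)=\sum_qw_q\big(E_{\hat P^f}[\phi|q]-E_{\hat P}[\phi|q]\big).$$
On $T_{\hat P}$ we have $\Phi=\nabla\Lambda$, and the mean of $Z$ is $\Phi(h)$. Write
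$$Z=\Phi(f^*)+\zeta+\xi,\qquad\zeta=\Phi(h)-\Phi(f^*),\qquad\xi=Z-\Phi(h).$$
Let $b$ be a unit vector. By Lemma 2.1, each of the $M$ independent terms averaged in $b\cdot Z$ has second moment at most $e^\gamma$. Thus $\operatorname{Cov}\xi\preceq e^\gamma I/M$, and
$$E\|\xi\|_{\hat P}^2\le e^\gamma\hat V/M,\qquad E|\xi|^2\le e^\gamma d/M.\tag{9}$$
Differentiating along the segment $f_s=(1-s)f^*+sh$ gives
$$b\cdot\zeta=\int_0^1\sum_qw_q\operatorname{Cov}_{\hat P^{f_s}}(b\cdot\phi,\,h-f^*\mid q)\,ds\le e^\gamma\nu,$$
so $|\zeta|\le e^\gamma\nu$.

Similarly, $\Phi(\hat f)-\Phi(f^*)=H(\hat f-f^*)$, where $H$ is an average of Hessians of $\Lambda$ over points of $\mathcal K$. By Lemma 2.1, $e^{-\gamma}I\preceq H\preceq e^\gamma I$. The optimality condition $(\Phi(\hat f)-Z)\cdot(\hat f-f^*)\le0$ therefore implies
$$|\hat f-f^*|\le e^\gamma|\xi+\zeta|.$$
The Newton step satisfies the identity
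$$f'-f^*=\xi+\zeta+(I-H)(\hat f-f^*).$$
Every $g\in T_{\hat P}$ has $\|g\|_{\hat P}^2\le\hat V|g|^2$, because the trace bounds the largest eigenvalue. Projection onto $\mathcal K$ does not increase the distance to $f^*$. Hence
$$\|\tilde f-f^*\|_{\hat P}\le\|\xi\|_{\hat P}+C\sqrt{\hat V}\,(\gamma|\xi|+\nu).$$

Next, $KL(P\|\tilde P)\le\frac12e^{2\gamma}\|\tilde f-f^*\|_{\hat P}^2$. For perfect graphs this is Lemma 2.1. For other graphs, apply that lemma to each row in (1) and use $P(\mathbf u)\le e^\gamma\hat P(\mathbf u)$. Now combine (8), (9), Minkowski's inequality, $\gamma^2d\le\varepsilon^2$ and $N/M\le1+C\varepsilon$. We obtain
$$E[KL(P\|\tilde P)\mid\text{pilot}]\le(1+C\varepsilon)\frac{V(P)}{2N}\Big(1+\frac\kappa{\sqrt\varepsilon}\Big)^2\big(1+C\nu\sqrt N\big)^2.\tag{10}$$

*Averaging over the pilot.* For perfect graphs, the last two factors in (10) equal one. Otherwise, let $Y=\mathbf 1_{\mathcal E}\,\delta\sqrt{N_0\mu/\ln(2D)}$. By (6), $EY^6\le C$. On $\mathcal E$, condition (5) gives
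$$\frac\kappa{\sqrt\varepsilon}\le\frac{4Y\sqrt{n\ln(2D)}}{\varepsilon\mu\sqrt N}\le C\varepsilon Y,\qquad\nu\sqrt N\le\frac{5Y^2n\ln(2D)}{\varepsilon\mu\sqrt N}\le C\varepsilon Y^2.$$
So in both cases $E[\mathbf 1_{\mathcal E}KL(P\|\tilde P)]\le(1+C\varepsilon)V(P)/(2N)$.

*The safeguard.* Csiszár's inequality [5] states that if $\lambda$ minimizes $KL(\cdot\|\tilde\theta)$ over a closed convex set containing $\theta$, then $KL(\theta\|\lambda)\le KL(\theta\|\tilde\theta)$. Thus, on $\mathcal E$, the projections in Step 4 do not increase the loss. Mixing with the uniform distribution adds at most $2n\tau$. Outside $\mathcal E$, the loss is at most $4nL$. By (7), these two contributions total at most $C/N^2$. By (3) and (4), $1/N^2\le\varepsilon V(P)/N$. $\square$

## 5 Optimality Results

We now show that the constant in Theorem 4.1 and the powers of $\mu$ in its burn-in cannot be improved. We then compare the algorithm with that of [13].

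### 5.1 The constant

Asymptotic lower bounds of the following kind are known for regular models [11]. This version holds at the same sample sizes as Theorem 4.1(b).

**Theorem 5.1** *Let $\mathcal Q$ contain the empty query, and let $N$ be past the burn-in for $(P,\varepsilon)$. For every learner there is a network $P'$ with the same support as $P$, with $|\ln(P'/P)|\le\varepsilon$ and $V(P')\le(1+C\varepsilon)V(P)$, at which the risk is at least $(1-C\varepsilon)V(P)/(2N)$.*

*Proof.* We bound the average risk under a prior, so we may assume that the learner is deterministic. Let $f_b\in T_P$ have coordinates $b$ in a basis orthonormal for $\|\cdot\|_P$, and let $P_b=P[f_b]$. Give the coordinates independent priors with density $\ell^{-1}\cos^2(\pi t/2\ell)$ on $[-\ell,\ell]$, where $\ell=\pi/\sqrt{\varepsilon N}$. The Fisher information of this prior is $\varepsilon NI$.

We have $|b|\le\pi\sqrt{d/(\varepsilon N)}$. By (2) and (4), $\sum_i\|(f_b)_i\|_\infty\le\varepsilon/2$, and hence $|\ln(P_b/P)|\le\varepsilon$. If $\mathcal G$ is not perfect, Lemma 3.1 applies to $P$ and $P_b$ with $a=4|b|/\sqrt\mu$, and (5) gives $\kappa\le C\varepsilon^{3/2}$. Thus $V(P_b)\le(1+C\varepsilon)V(P)$ in both cases.

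The derivative of $\ln P_b$ in direction $v$ is $Jf_v$, with $J:T_P\to T_{P_b}$ as in Section 3. So the Fisher information of query $q$ in that direction is
$$\operatorname{Var}_{P_b}(Jf_v|q)\le e^{2\varepsilon}\Big(\sqrt{\operatorname{Var}_P(f_v|q)}+\kappa|v|\Big)^2\le(1+C\varepsilon)\operatorname{Var}_P(f_v|q)+C\varepsilon|v|^2.$$
The scores of successive answers are martingale differences, so their expected informations add. Queries of probability zero give no information, and we may count them as empty queries. Since $|v|^2=\operatorname{Var}_Pf_v$, the terms $C\varepsilon|v|^2$ and the prior information can also be counted as empty queries. Therefore the information of the transcript, averaged over the prior, plus that of the prior, is at most $(1+C\varepsilon)NI_w$ for some design $w$.

The van Trees inequality [7] states that the Bayes mean squared error matrix of any estimator dominates the inverse of this total information. It applies because there are finitely many transcripts, their probabilities are smooth in $b$ with common support, and the prior density vanishes on the boundary. Taking traces, every estimator $\hat b$ satisfies
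$$E|\hat b-b|^2\ge\frac{V(P)}{(1+C\varepsilon)N}.\tag{11}$$

It remains to pass to KL-divergence. The Bayes-optimal output is the posterior mean $\bar P$ of $P_b$, and it satisfies $|\ln(\bar P/P)|\le\varepsilon$. We claim that
$$KL(P_b\|\bar P)\ge\tfrac12e^{-5\varepsilon}\|f_b-F\|_P^2$$
for a function $F$ determined by the transcript.

If $\mathcal G$ is perfect, take $F=\ln(\bar P/P)$ and use Lemma 2.1. Otherwise, let $g_i=\ln(\bar P(x_i|x_{<i})/\theta_{x_i|\mathbf u_i})$, so that $|g_i|\le2\varepsilon$. The chain rule and Lemma 2.1 give
$$KL(P_b\|\bar P)\ge\tfrac12e^{-5\varepsilon}\sum_iE_P\operatorname{Var}_P\big((f_b)_i-g_i\mid X_{<i}\big).$$
This is the claim with $F=\sum_i(g_i-E_P[g_i|X_{<i}])$. To finish, let $\hat b$ be the coordinates of the orthogonal projection of $F$ onto $T_P$, and apply (11). $\square$

### 5.2 The burn-in

Fisher information is a local quantity. A query can measure a function of the parameters very precisely while leaving two separate parameter values indistinguishable. The first construction below uses this effect. The second hides the useful query behind a rare event.

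**Theorem 5.2**

*(a) For every $m\ge1$ there is a five-node graph, with one binary controllable node, for which the following holds. If $1/p\le N\le(250mp)^{-2}$, then for every learner there is a network $P$ with*
$$d=5(m+1),\qquad\frac p{32}\le\mu\le\frac p8,\qquad V(P)\le13,\qquad\text{risk}\ge\frac m{384N}.$$

*(b) For every $m\ge4$ there is a rooted tree, with one controllable node, for which the following holds. If $N\ge m$, then for every learner there is a network $P$ with*
$$\mu=\frac1{4mN},\qquad V(P)\le8m,\qquad\text{risk}\ge\frac{m^2}{64N}.$$

*Both statements hold even if the learner is told the support.*

To interpret the theorem, fix any factor $K$ and take $m$ large. In (a), the choice $p=1/(250m\sqrt N)$ is allowed for all large $N$, and it gives $N\ge(8000m\mu)^{-2}$. So on this fixed graph, no burn-in of order $o(\mu^{-2})$ guarantees even the risk $KV(P)/N$. This matches (5). In the same way, (b) rules out $o(\mu^{-1})$ on a fixed tree, which matches (4) up to the logarithm.

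Both proofs use the following consequence of the Courant–Fischer theorem. If $w_\emptyset\ge\frac12$, every eigenvalue of $I_\emptyset I_w^{-1}$ is at most $2$. If also $\|f\|_P^2\le\lambda\|f\|_{P,w}^2$ on a subspace of codimension $k$, then
$$V(P)\le2k+(d-k)\lambda.\tag{12}$$

*Proof of (a).* The roots are $R\in\{0,\dots,m\}$ and a fair bit $S$. We set $P(R=j)=p$ for $j\ge1$; the hypothesis implies $mp\le\frac12$. The bits $A$ and $B$ each have parents $R,S$. Put $z=(12Np)^{-1/2}\le\frac12$. For $\sigma\in\{\pm1\}^m$, let
$$P_\sigma(A=1\mid R=j,S=1)=P_\sigma(B=1\mid R=j,S=1)=t_j=\frac{1+\sigma_jz}2\qquad(j\ge1).$$
All other rows of $A$ and $B$ are fair. The controllable bit $Q$ has the other four nodes as parents. It equals $1$ exactly when $R\ne0$ and either $S=0$ or $A\ne B$. Then $d=5(m+1)$ and $\mu=p(1-z)^2/8$.

*The value.* Let $w$ give weight $\frac12$ to each of $\emptyset$ and $Q=1$. Consider the $f\in T_P$ such that $f_S=0$, both $f_A$ and $f_B$ vanish when $R=0$, and $E[f|Q=1]=0$. They form a subspace of codimension at most $6$.

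The event $Q=1$ contains six instances for each $j\ge1$, each of conditional probability at least $1/(8m)$. Let $F_j$ be the maximum of $|f|$ over these six. Then
$$\sum_jF_j^2\le8m\operatorname{Var}(f|Q=1)\le16m\|f\|_{P,w}^2.$$
The number $c_j=f_R(j)$ is the average of $f$ on $\{R=j,S=0\}$, so $|c_j|\le F_j$. On $\{R=j,S=1\}$ we can write
$$f=c_j+\alpha_j(A-t_j)+\beta_j(B-t_j).$$
Its two values with $A\ne B$ sum to $2c_j-\sigma_jz(\alpha_j+\beta_j)$, so $|\alpha_j+\beta_j|\le4F_j/z$. Its two values with $A=B$ are $c_j+(\alpha_j+\beta_j)(A-t_j)$. Hence $|f|\le5F_j/z$ on all of $\{R=j\}$.

On $\{R=0\}$, $f$ equals $-p\sum_jc_j/(1-mp)$, which contributes at most $p\sum_jF_j^2$ to $\|f\|_P^2$. Altogether,
$$\|f\|_P^2\le26pz^{-2}\sum_jF_j^2\le4992\,mp^2N\,\|f\|_{P,w}^2.$$
Since $d\le10m$, (12) gives $V(P_\sigma)\le12+49920\,m^2p^2N\le13$.

*The risk.* We use Assouad's method [14]. Flipping $\sigma_j$ exchanges the probabilities $p(1\pm z)^2/8$ of the two instances with $R=j$, $S=1$ and $A=B$. It changes nothing else. So the answers to $Q=1$ carry no information about $\sigma$. For the empty query, the flip produces KL-divergence
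$$pz\ln\frac{1+z}{1-z}\le3pz^2.$$
For the query $Q=0$ it produces at most $6pz^2$, as $P(Q=0)\ge\frac12$.

By the chain rule, the two laws of the transcript have KL-divergence at most $6Npz^2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Thus, for uniform $\sigma$, every guess of $\sigma_j$ is wrong with probability at least $\frac14$.

Let $\mathbf x^j$ be the instance with $R=j$, $S=A=B=1$ and $Q=0$. Then $\sqrt{P_\sigma(\mathbf x^j)}=\sqrt{p/8}\,(1+\sigma_jz)$. Guess $\sigma_j$ by comparing $P^{\rm out}(\mathbf x^j)$ with $p/8$. Each wrong guess contributes at least $pz^2/8$ to $\operatorname{Hel}(P_\sigma,P^{\rm out})$, which is at most the loss. The average risk is therefore at least $mpz^2/32=m/(384N)$. $\square$

The only zeros in this example are in the table of $Q$. If the events $Q=0$ and $Q=1$ may be queried directly, that node can be deleted, and the example becomes strictly positive.

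*Proof of (b).* Put $p=1/(4N)$. The controllable root $R$ is uniform on $\{1,\dots,m\}$. Its child is a bit $W$, with $P(W=1|R=j)=p$ except at one value $j^*$, where this probability is $mp$. The node $W$ has $m^2$ binary children. They are all $0$ when $W=0$. When $W=1$, each has its own bias, either $\frac14$ or $\frac34$. Then $\mu=p/m$ and $p\le P(W=1)\le2p$.

Give weight $\frac12$ to each of $\emptyset$ and $R=j^*$. The subspace $f_R=f_W=0$ has codimension $2m-1$ and dimension $m^2$. On it, writing $v=\operatorname{Var}(f|W=1)$, we have $\|f\|_P^2\le2pv$ and $\|f\|_{P,w}^2\ge mpv/2$. By (12), $V(P)\le8m$.

Choose $j^*$ and the biases independently and uniformly. Couple the run of the learner with its run on the network in which $W$ is always $0$. In the latter run, the observed values of $R$ are independent of $j^*$. So the probability of ever seeing $W=1$ is at most $2pN=\frac12$.

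If $W=1$ is never seen, the biases remain uniform given the transcript. The best prediction of the children given $W=1$ is then the uniform distribution, at a KL-divergence of more than $0.13$ per child. The average risk is at least $\frac12\cdot p\cdot0.13m^2\ge m^2/(64N)$. $\square$

### 5.3 Comparison with the Tong–Koller learner

The update rule of [13] records counts only for *updateable* nodes, those that are neither queried nor ancestors of a queried node. We say that a learner *uses this rule* if its queries and its output depend on the answers only through these counts. The discarded information can be worth an unbounded factor, however the queries are chosen.

**Theorem 5.3** *Consider the binary chain $X_1\to X_2\to X_3$ with all nodes controllable. Let $0<\beta\le\frac12$ and $N\ge C\beta^{-3}\ln(1/\beta)$. For every learner that uses the update rule of [13], there is a strictly positive network at which its risk is at least $1/(3N)$, while the algorithm of Section 4, with $\varepsilon=\frac12$, has risk at most $C\beta/N$.*

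*Proof.* Put $t_0=\beta^2$ and $t_1=\beta$. Let $P(X_1=1)=\beta^2$ and $P(X_{i+1}=1|X_i=x)=t_x$. Then $\mu=\beta^3$. A score has the form
$$f=a(X_1-\beta^2)+b_{X_1}(X_2-t_{X_1})+c_{X_2}(X_3-t_{X_2}),$$
and $\|f\|_P^2\le\beta^2s$, where $s=a^2+b_0^2+b_1^2+c_0^2+c_1^2$.

Each of the following queries leaves one bit free.

| Query | Odds of the free bit | Difference between the two values of $f$ |
|---|---|---|
| $X_1=1,X_2=1$ | $\beta/(1-\beta)$ | $c_1$ |
| $X_1=1,X_3=0$ | $\beta/(1-\beta^2)$ | $b_1-\beta c_1+\beta^2c_0$ |
| $X_1=1,X_3=1$ | $1/(1-\beta)$ | $b_1+(1-\beta)c_1-(1-\beta^2)c_0$ |
| $X_1=0,X_3=1$ | $\beta/(1-\beta^2)$ | $b_0+(1-\beta)c_1-(1-\beta^2)c_0$ |
| $X_2=1,X_3=1$ | $\beta/(1-\beta^2)$ | $a+(1-\beta)b_1-(1-\beta^2)b_0$ |

All the odds lie in $[\beta,2]$, so each free bit has variance at least $\beta/9$. The third difference minus the second is $c_1-c_0$. We can therefore recover $c_1,c_0,b_1,b_0,a$, in that order, as linear combinations of the differences with bounded coefficients. The uniform design on these queries thus has $\|f\|_{P,w}^2\ge\beta s/C$, and $V(P)\le C\beta$.

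Now let only the table of $X_1$ vary. After a nonempty query, the recorded counts involve only the fixed value of the last queried node and the nodes that follow it. Their law does not depend on the table of $X_1$. So a learner that uses the update rule can be simulated from $N$ independent samples of $X_1$. Its loss is at least the KL-divergence between the true and estimated marginals of $X_1$.

Apply Theorem 5.1 to the one-node network $X_1$, for which $V=1$, with a small absolute accuracy $\varepsilon_0$. We obtain a root table, within a factor $e^{\varepsilon_0}$ of the original, at which the risk is at least $1/(3N)$. The resulting chain $P'$ has $\mu\ge\beta^3/C$, and $V(P')\le C\beta$ by Lemma 3.1. Since the chain is perfect, Theorem 4.1(b) applies. $\square$

The greedy rule of [13] can also be inconsistent when zeros are present. Take bits $Q\leftarrow A\to X$, with $Q$ controllable, $A$ fair and $Q=1-A$. Give the row $X\mid A=1$ the prior $Dirichlet(1,1)$. Give all other rows a large equivalent sample size $k$, with prior means that make $A$ fair and make $Q=A$ with probability $0.9$ for either value of $A$.

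In the score of [13, Eq. (8)], the row $X\mid A=1$ contributes a fixed positive amount, multiplied by $0.9$, $0.5$ and $0.1$ for the queries $Q=1$, $\emptyset$ and $Q=0$ respectively. Each other row contributes at most the expected KL-divergence of its updated mean from its current mean. This is at most the corresponding expected $\chi^2$-divergence, which is at most $(k+1)^{-2}$. So the rule asks $Q=1$, receives $A=0$, and updates only the row $X\mid A=0$. The same comparison then holds at every later step, and a row of probability $\frac12$ is never learned.

## 6 Discussion and Conclusions

For networks with known structure and access to unconditioned samples, we have replaced a consistency guarantee by a finite-sample bound with the locally optimal constant. We have also determined the worst-case power of $\mu$ in the burn-in: it is one for perfect graphs and two for general graphs. The difference comes from curvature. In a curved model, a query that looks highly informative at the true parameters may be unable to separate them from another nearby value.

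Our guarantees are for a new two-stage learner. They do not cover query sets that lack the empty query, a case in which the theorem of [13] still applies to the updateable nodes. We have not optimized the dependence of the burn-in on $n$, $D$ and $\varepsilon$, and a logarithmic gap remains for perfect graphs. Theorem 5.2(a) also concerns particular graphs. It remains open whether every graph with a v-structure has a query set that forces the exponent two.
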